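# Limits of Road Network Calculus on Signalized Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

(Lower bounds for the computation of worst-case travel times)

**Abstract**

Farhi, Haj-Salem and Lebacque proposed to bound travel times on tree-like road networks by min-plus operations on arrival curves and road densities. We show that no such procedure can be both efficient and accurate in general. We use their single-lane dynamics, with fixed-time two-phase signals whose cycles may grow polynomially with the number $M$ of road sections. With staircase arrival curves, or with affine ones if cars are indivisible, it is PSPACE-hard to decide whether the travel time of a single car has any finite bound. For the same arrival curves we prove an unconditional result: on some networks, every valid calculus made of fewer than $2^{M^{1/7}}$ monotone scalar operations returns $+\infty$ on an input whose true worst case is $O(M^2)$. When the data are road densities and one entering car, approximating the worst case within a factor $M^{1-\epsilon}$ is NP-hard. For cycles of length at most $M^\epsilon$, this nearly matches the factor achieved by a bound that ignores the densities.

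**Keywords:** maximum travel time, network calculus, min-plus algebra, spillback, computational lower bounds.

## Notations

| | |
|---|---|
| $a,\ b$ | times taken by a free car and by a backward wave to cross a section. |
| $\theta$ | $a+b$, the inverse of the maximum flow $q_{max}$. |
| $M$ | number of sections in the network. |
| $I_s(t),\ Q_s(t)$ | cumulated inflow and outflow of $s$. |
| $n_s,\ n_s(t)$ | number of cars in section $s$ at time zero and at time $t$. |
| $U_s,\ \alpha_s$ | cumulated arrivals at entry $s$, and their arrival curve. |
| $\tau^*$ | worst-case travel time from the entry $A$ to the exit. |
| $4T,\ C$ | the short and the long signal cycle of the construction. |
| $t_j$ | $4Tj$, the start of round $j$. |
| $r_j$ | room offered to the entry $A$ in round $j$. |
| $N(\Phi,x)$ | supremum of the lengths of the runs of the formula $\Phi$ below $x$. |
| $[z]^+$ | $\max(0,z)$. |

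## 1 Introduction

A guaranteed travel time has to be computed from partial information. An operator knows the signal plans, the density on each road and some limits on the inflows, but not the position or the arrival time of every car. The best possible guarantee is the largest travel time compatible with this information. We ask how close an efficient method can come to it.

Farhi, Haj-Salem and Lebacque (2013) brought network calculus (Chang, 2000), (Le Boudec & Thiran, 2001) to this problem. They wrote the dynamics of a ring road as a min-plus linear system, and outlined an extension to tree-like networks. In it, the services of the roads are composed with residual services at the merges, whose control is known. They expected the interaction between cars to be absorbed by the one-road model, and singled out cyclic dependencies as a major remaining difficulty. A later article treats open roads and traffic lights (Farhi, Haj-Salem, & Lebacque, 2014). Neither article gives a lower bound on what such methods can achieve.

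For data networks with unlimited buffers, trees are an easy case. With blind multiplexing, affine arrival curves and rate-latency strict service curves, the exact worst-case delay in a tree is computable in polynomial time (Bouillard, 2018). The closest lower bound that we know is the NP-hardness of the exact worst case in general feed-forward networks (Bouillard, Jouhet, & Thierry, 2010). For road traffic, NP-hardness is known for scheduling cars through intersections (Dasler & Mount, 2015), (Besa Vial, Devanny, Eppstein, & Goodrich, 2016). There the control has to be optimized, whereas here it is given.

We prove that finite storage and fixed-time signals make merge-only trees hard in a stronger sense. Even the existence of a finite bound is PSPACE-hard, and calculi built from monotone steps, as the min-plus formulas are, need exponentially many steps to certify one. To our knowledge the latter is the first unconditional superpolynomial lower bound on the length of a network calculus derivation.

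Three ideas are borrowed. Periodic satisfiability is due to Orlin (1981). Encoding a formula by items that choose between two places, where one large item replaces several small ones, comes from graph balancing and max-min allocation (Ebenlendr, Krčál, & Sgall, 2008), (Chakrabarty, Chuzhoy, & Khanna, 2009). Treating min-plus methods as circuits is standard for dynamic programming (Jukna, 2015), and the circuit bound we apply is Pudlák's (1997).

Section 2 gives the model and the two results that we cite. Section 3 builds an arterial on which the worst-case travel time measures the longest run of a given Boolean transition system. Section 4 derives the lower bounds.

## 2 Review of the model and of two complexity results

Time is an integer. All sections are identical and hold at most one car. The crossing times $a=\Delta x/v$ and $b=\Delta x/w$ are arbitrary fixed positive integers. Example 1 of (Farhi et al., 2013) has $a=1$ and $b=2$.

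**Tree-like network.** The elements of a network are sections and entries. An entry is an unlimited queue with no predecessor. One section leads to the exit. Every other element $s$ has one successor section $s^+$, and following successors leads to the exit. A section has at most two predecessors.

Each element has a set of green times, and two predecessors of the same section are never green together. All our signals are *fixed-time and two-phase*, with one green interval and one red interval per cycle. An element with no signal is always green. A signal may stand on a road with no merge, which amounts to a merge with an empty street.

**Dynamics.** Cumulated flows vanish for $t\le0$, and $I_s$ is the sum of the outflows of the predecessors of $s$. If $s$ is red at time $t\geq1$, then $Q_s(t)=Q_s(t-1)$. If it is green, then

$$Q_s(t)=\min\big\{I_s(t-a)+n_s,\;\; Q_{s^+}(t-b)+1-n_{s^+}-Q_{s'}(t-1)\big\}.\tag{1}$$

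Here $s'$ is the other predecessor of $s^+$, and $Q_{s'}=0$ if there is none. For an entry the first term is $U_s(t)$. For the last section the second term is absent. Away from merges and signals, this is the section dynamics of (Farhi et al., 2013).

By induction on $t$, the flows are non-decreasing and satisfy $Q_s(t)\le I_s(t-a)+n_s$ and $I_s(t)+n_s\le Q_s(t-b)+1$. In particular $n_s(t)=n_s+I_s(t)-Q_s(t)$ lies in $[0,1]$. The second term of (1) exceeds $Q_s(t-1)$ by

$$1-n_{s^+}(t-1)-\big(Q_{s^+}(t-1)-Q_{s^+}(t-b)\big).\tag{2}$$

We call (2) the *room* offered to $s$ at time $t$.

**Worst-case travel time.** The sections are partitioned into roads, which are stretches of consecutive sections. The *data* are the initial density of each road and an arrival curve for each entry. A *scenario* consists of numbers $n_s\in[0,1]$ that give these densities, and of non-decreasing inflows with $U_s(t)-U_s(t')\le\alpha_s(t-t')$ for $t'<t$. A *whole-car* scenario has integer values. The data do not determine the scenario, but a scenario determines all the flows.

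Cars do not pass each other. For a distinguished entry $A$, let $Y(t)$ count the cars from $A$ that have left the network by time $t$. We set

$$\tau^*=\sup_{\text{scenarios}}\ \sup_{t\ge0}\ \inf\{h\ge0:\ Y(t+h)\ge U_A(t)\}.$$

A travel time bound is *valid* if it is at least $\tau^*$. Throughout, $\alpha_A(t)=1$ for $t\geq 1$, so at most one car ever enters at $A$.

**Runs of a formula.** Let $\Phi(y,y')$ be a conjunction of $\mu\geq1$ clauses in the variables $y,y'\in\{0,1\}^\nu$, each clause having one, two or three literals. Let $x\in\{0,1\}^\nu$. A *run of length $K$ below $x$* is a sequence of $K+1$ vectors, each at most $x$ coordinatewise, in which every consecutive pair satisfies $\Phi$. Let $N(\Phi,x)\in\{0,1,\dots,\infty\}$ be the supremum of these lengths.

We call $\Phi$ *normal* if each of the $2\nu$ literals occurs at most twice, its primed and unprimed occurrences being counted together. Appendix C shows that this loses no generality.

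**Fact 1** (Orlin, 1981), (Papadimitriou, 1994). Deciding whether $N(\Phi,\mathbf 1)=\infty$ is PSPACE-complete. This is the periodic satisfiability problem.

**Fact 2** (Pudlák, 1997). Consider a circuit whose inputs are the $\binom p2$ edge indicators of a graph on $p$ vertices, and whose gates are arbitrary non-decreasing real functions of at most two arguments. If it decides whether the graph has a clique of size $\lfloor\frac18(p/\log p)^{2/3}\rfloor$, then it has $2^{\Omega((p/\log p)^{1/3})}$ gates.

## 3 Worst-case travel time on a signalized arterial (the construction)

The network is an arterial with side streets, which we call *feeders*. The car at $A$ gets one green in each short cycle, but can use it only if the section in front of it is free. Each feeder car can help to fill that section in one of at most two cycles. Keeping $A$ blocked will require these choices to satisfy $\Phi$.

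**The arterial**

The arterial has $D$ sections, numbered from the exit, and is initially empty. The entry $A$ merges into section 9. One feeder merges into each of the sections $10,\dots,D$. Each feeder is *early* or *late*, and the late ones lie upstream of all the early ones.

```
 late feeders    early feeders     A
   |      |        |      |        |
   v      v        v      v        v
  [D]-...-[ ] --> [ ]-...-[10] --> [9] -S-> [8]-...-[1] -S-> exit
```

Figure 1. The arterial. There is a signal at every merge and at the two points S.

Let $T=3Da\theta$ and $t_j=4Tj$. *Round* $j$ is the interval $(t_j,t_{j+1}]$, and we measure *offsets* in it from $t_j$. The signals of the arterial have cycle $4T$.

- The early feeders are green at offset $T$ only, the late feeders at offset $2T$ only, and $A$ at offset $3T$ only. At each merge the arterial is green at all other times.
- The end of section 9 is red at the offsets $[2T,3T]$ and green otherwise.
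- The end of section 1 is green at the offsets $(3T,4T]$ and red otherwise.

Let $E_j$ and $L_j$ be the total amounts delivered in round $j$ by the early and by the late feeders.

**Lemma 1.** The arterial is empty at the end of every round. Every feeder is offered room 1 at its green, and $A$ is offered

$$r_j=\big[\min\{1,\,9-E_j\}-L_j\big]^+.\tag{3}$$

**Proof.** We use two properties proved in Appendix A. Consider a chain of at most $D$ sections that holds $W$ cars, receives no more, and whose internal signals stay green.

- (P1) If its end stays red, then after $2D\theta$ steps its $d$ most downstream sections hold $\min\{W,d\}$ cars, for every $d$.
- (P2) If it ends at the exit and the exit stays green, then it is empty after $3D\theta$ steps.

Suppose that the arterial is empty at time $t_j$. No car enters it before offset $T$, and no car enters the sections of the late feeders before offset $2T$. Since $T\ge b$, (2) gives room 1 to every feeder.

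Apply (P1) to the whole arterial on the offsets $(T,2T-1]$. At offset $2T-1$, sections $1,\dots,8$ hold $\min\{E_j,8\}$ cars. Hence at offset $2T$, sections $9,\dots,D$ hold $W=[E_j-8]^++L_j$ cars.

Apply (P1) to these sections on $(2T,3T-1]$. Section 9 then holds $\min\{W,1\}$ cars, and nothing has left it since offset $2T-1$. By (2), $r_j=1-\min\{W,1\}$, which is (3). Finally, (P2) on $(3T,4T]$ shows that the arterial is empty at time $t_{j+1}$. ∎

Thus $A$ is blocked in a round by one late car, or by nine early cars.

**The feeders**

Let $R\geq 6$ be even and let $C=4TR$. *Period* $\pi$ consists of the rounds $\pi R,\dots,\pi R+R-1$. A feeder is specified by two rounds $j_1\le j_2$. Let $j_0$ be the largest odd integer below $j_1$. We require $j_2<j_0+R$ and put

$$S=\{j_0,j_1,j_2\}+R\mathbb Z .$$

A *gap* is an interval $(t_{j^-},t_j]$, where $j^-<j$ are consecutive elements of $S$. Modulo $C$ there are $k\in\{2,3\}$ classes of gaps, which we number $0,\dots,k-1$.

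The feeder is a chain $s_0\to s_1\to\dots\to s_k$. The sections $s_1,\dots,s_k$ are initially empty, and $s_k$ merges into the arterial. For $0\le i<k$, the end of $s_i$ is red at time $t$ exactly when $t_{j^-}<t-ia<t_j$ for a gap of class $i$. This is a two-phase signal with cycle $C$.

The source $s_0$ takes one of two forms, each with a cumulated demand $V$.

- It is an entry, and $V=U_{s_0}$.
- It is the last section of a street $\dots\to s_{-2}\to s_{-1}\to s_0$ with no other signal and no entry. Then $V(t)=\sum_{0\le i<t/a}n_{s_{-i}}$.

**Lemma 2.** Suppose that $V$ increases by at most 1 on every gap. Then the feeder delivers $V(t_j)-V(t_{j^-})$ in each round $j\in S$, and nothing in the other rounds. If $s_0$ is an entry, it never holds more than one car.

The proof is in Appendix B. We call $(t_{\pi R+j_0},\,t_{\pi R+j_2}]$ the *window* $\pi$ of the feeder. By Lemma 2, the demand in this window is delivered in round $\pi R+j_1$ if it comes by time $t_{\pi R+j_1}$, and in round $\pi R+j_2$ otherwise. Demand outside the windows is delivered in odd rounds. Every window and every gap is shorter than $C$.

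**The network of a formula**

Let $\Phi$ be normal and let $R=4\nu+2\mu$. Identify the $2\nu$ literals with the rounds $0,2,\dots,4\nu-2$, and the clauses with the rounds $4\nu,4\nu+2,\dots,R-2$. There are four kinds of feeders.

- (F1) Each variable $y_i$ has one late feeder, whose rounds are the literals $y_i$ and $\neg y_i$.
- (F2) Each occurrence of a literal $\ell$ in a clause $\kappa$ has four early feeders. Their rounds are $(\ell,\kappa)$ if the occurrence is unprimed, and $(\kappa,\ell+R)$ if it is primed.
- (F3) Each clause $\kappa$ has five early feeders with $j_1=j_2=\kappa$. Each literal $\ell$ with $o\le2$ occurrences has $9-4o\geq1$ early feeders with $j_1=j_2=\ell$.
- (F4) Each odd $j$ with $0<j<R$ has one late feeder with $j_1=j_2=j$.

All of them satisfy $j_2<j_0+R$. A literal round can be served by exactly nine early feeders and one late feeder. A clause round can be served by no late feeder.

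For each $i$, choose one (F3) feeder of the literal $\neg y_i$, and call it *inactive* when $x_i=0$. All other feeders are *active*. We consider two kinds of data.

**(a) Arrival curves.** All sources are entries and the network is initially empty. An inactive feeder has $\alpha=0$. An active feeder has the staircase curve

$$\alpha(t)=\lceil t/(C-1)\rceil.\tag{4}$$

For whole cars, (4) says that headways are at least $C-1$, and it is equivalent to the affine curve $1+(t-1)/(C-1)$. Here $M=O(\nu+\mu)$ and $C=O(M^2)$. Traffic is light: the total inflow rate is at most $D/(C-1)\le q_{max}/(11R)$.

**(b) Densities.** Fix an integer $\Lambda\ge1$. Every source is a street of $(\Lambda+3)C/a$ sections, so $A$ is the only entry. For each $\pi=1,\dots,\Lambda+1$, the sections $s_{-i}$ with $t_{\pi R+j_0}\le ia<t_{\pi R+j_2}$ form one road. This road holds one car if the feeder is active, and none otherwise. All other roads are empty. Here $\Lambda\le M\le5DC\Lambda$.

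In both cases the network and its signals do not depend on $x$. In every scenario, each window and each gap carries a demand of at most 1, so Lemma 2 applies.

**Theorem 1.** Let $\Phi$ be normal and let $N=N(\Phi,x)$. With the data (a),

$$N\,C\le\tau^*\le(2N+5)\,C .$$

With the data (b),

$$\min\{N,\Lambda\}\,C\le\tau^*\le(2N+5)\,C .$$

Both statements hold whether $\tau^*$ is taken over all scenarios or over whole-car scenarios.

**Proof.**

*1. Lower bounds, with whole cars.* Take a run of length $K$ below $x$, with $K\le\Lambda$ in case (b). Index it as $y^2,\dots,y^{K+2}$, and set $y^1=0$. Give each active feeder one car in each window $\pi=1,\dots,K+1$. The cars of (F3) and (F4) have only one round available. Direct the others as follows.

- The car of (F1) goes to the literal that is true under $y^\pi$.
- The cars of (F2) go to the clause round if their occurrence is true under $(y^\pi,y^{\pi+1})$. Otherwise they go to the literal round.

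These choices conform to the data. In case (a), the car arrives at time $t_{\pi R+j_1}$ to be delivered in the first of its rounds, and one step later to be delivered in the second. Successive arrivals are then at least $C-1$ apart. In case (b), the car starts in section $s_{-i}$, with $i=t_{\pi R+j_1}/a-1$ for the first round and $i=t_{\pi R+j_1}/a$ for the second. The cars of later windows are placed anywhere on their roads.

Consider a round $j$ in a period $\pi\in\{2,\dots,K+1\}$.

- If it is odd, or is a literal that is true under $y^\pi$, then $L_j\ge1$.
- If it is a false literal, all its nine early feeders are active. Indeed, if the literal is $\neg y_i$, then $1=y_i^\pi\le x_i$. They all deliver, the primed occurrences using window $\pi-1$. So $E_j=9$.
- If it is a clause, it receives five cars from (F3) and four from a true occurrence. So $E_j\ge9$.

By (3), $r_j=0$ in every case. A car that arrives at $A$ at time $2C$ is therefore still there at time $(K+2)C$. Hence $\tau^*\ge KC$.

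*2. Upper bound, for all scenarios.* Assume $N<\infty$. We claim that any $N+2$ consecutive periods contain a round with $r_j\ge1/2$.

Suppose not. For each of these periods $\pi$, set $y^\pi_i=1$ if $L_j>1/2$ in the round $j$ of the literal $y_i$, and $y_i^\pi=0$ otherwise. The feeder (F1) delivers at most 1 per window. So $L_j\le1/2$ in the round of every literal that is false under $y^\pi$. Since $r_j<1/2$, (3) gives

$$9-E_j<1\quad\text{in the round of every false literal.}\tag{5}$$

Each of the nine early feeders of such a round delivers at most 1, and (5) says that their shortfalls sum to less than 1. This has two consequences.

First, none of the nine is inactive. Applying this to the literal $\neg y_i$ when $y^\pi_i=1$ gives $y^\pi\le x$.

Second, the four feeders of a false occurrence deliver less than 1 in total to their clause round. Indeed, what each delivers there is at most its shortfall in the literal round of the same window.

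Now suppose that a clause is false under two consecutive vectors $(y^\pi,y^{\pi+1})$. Its round in period $\pi$ has $E_j<5+3=8$ and $L_j=0$. Then $r_j=1$, contrary to our assumption. So the $N+2$ vectors $y^\pi$ form a run of length $N+1$ below $x$. This contradicts the definition of $N$ and proves the claim.

For any $t\geq0$, the interval $(t,\,t+(2N+5)C]$ contains $2(N+2)$ whole periods, hence two whole rounds with $r_j\ge1/2$. In each of them, $Q_A$ either reaches $U_A$ or increases by at least $1/2$. Since $U_A(t)\le1$, we have $Q_A\ge U_A(t)$ at the end of the second one. The arterial is then empty, so $Y\ge U_A(t)$. ∎

**Example 1.** Let $a=1$, $b=2$ and $\Phi=(y\vee y')\wedge(\neg y\vee\neg y')$. There are 33 feeders, so $D=42$, $R=8$ and $C=12096$. Take the data (a). For $x=0$ there is no run of length 1, and $\tau^*\le5C$. For $x=1$ the run $0,1,0,1,\dots$ is infinite, and $\tau^*=\infty$. Opening one side street to about one car per long cycle removes every guarantee for $A$, although the arterial still empties in every round.

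## 4 Limits of road network calculus

**Existence of a bound**

**Corollary 1.** Consider initially empty tree-like networks with fixed-time two-phase signals of two cycle lengths, both $O(M^2)$. Let at most one car enter at $A$, and let the other entries have the arrival curve (4). Deciding whether $\tau^*$ is finite is PSPACE-hard, even if the route from $A$ has nine sections. For whole cars, the same holds with affine arrival curves.

**Proof.** Make $\Phi$ normal (Appendix C) and build the data (a) with $x=\mathbf 1$. This takes polynomial time. By Theorem 1, $\tau^*=\infty$ exactly when $N(\Phi,\mathbf1)=\infty$. Fact 1 concludes. ∎

All numbers in these instances are polynomial in $M$, so the hardness does not come from binary encoding.

**Monotone calculi**

Fix a network, its signals and its densities. A *monotone calculus* is a straight-line program of the following kind.

- Its inputs are values of the arrival curves, or other parameters that are non-decreasing in one of these curves, such as its long-term rate.
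- Its constants lie in $[-\infty,+\infty]$ and may depend in any way on the network, the signals and the densities.
- Each *step* applies an arbitrary non-decreasing function to at most two earlier values.

The usual formulas have this form once we store $\bar\beta=-\beta$ in place of each service curve $\beta$.

| Operation | Monotone form |
|---|---|
| series composition $\beta_1*\beta_2$ | $\max_s\,(\bar\beta_1(s)+\bar\beta_2(t-s))$ |
| minimum $\beta_1\oplus\beta_2$ | $\max(\bar\beta_1(t),\bar\beta_2(t))$ |
| output arrival curve $\alpha\oslash\beta$ | $\max_s\,(\alpha(t+s)+\bar\beta(s))$ |
| residual service $[\beta-\alpha]^+$ | $\min(0,\alpha(t)+\bar\beta(t))$ |
| delay bound | $\max_t\min_h\,\chi_h(\alpha(t)+\bar\beta(t+h))$ |

Here $\chi_h(z)=h$ for $z\le0$, and $\chi_h(z)=+\infty$ otherwise. On curves sampled at $H$ times, each operation takes $O(H^2)$ steps. The closed formulas for affine and rate-latency curves take $O(1)$ steps. We count scalar steps, so an operation on infinitely many samples is not one step.

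The service couples of the roads in (Farhi et al., 2013) are constants in this sense, and their composition uses only $*$ and $\oplus$. The procedure of that article is therefore a monotone calculus whenever its residual services, which it leaves open, are computed by monotone steps.

**Corollary 2.** For infinitely many $M$ there is an initially empty tree-like network with $M$ sections and fixed-time two-phase signals that has the following property. Let each entry other than $A$ have the arrival curve (4) or zero. If a monotone calculus returns a valid bound on all these data and has fewer than $2^{M^{1/7}}$ steps, then it returns $+\infty$ on some of these data with $\tau^*=O(M^2)$. For whole cars, the same holds with affine arrival curves.

**Proof.** Appendix C gives a normal formula $\Phi_p$ of size $O(p^2)$ and, for each graph $G$ on $p$ vertices, a vector $x(G)$. Each coordinate of $x(G)$ is an edge indicator or the constant 1. We have $N(\Phi_p,x(G))=\infty$ if $G$ has a clique of the size in Fact 2, and $N(\Phi_p,x(G))=0$ otherwise.

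Take the network of $\Phi_p$ with the data (a). It does not depend on $G$, and $M=O(p^2)$. By Theorem 1, $\tau^*=\infty$ if $G$ has such a clique, and $\tau^*\le5C=O(M^2)$ otherwise.

Suppose that a valid monotone calculus is finite in all cases of the second kind. Each input it reads is a non-decreasing function of at most one edge indicator, and so costs one gate. Add a last gate that maps $+\infty$ to 1 and everything else to 0. Map $[-\infty,+\infty]$ increasingly onto $[-1,1]$ to make all values real. We obtain a circuit as in Fact 2, with a constant number of gates per step. The number of steps is therefore $2^{\Omega((p/\log p)^{1/3})}$. Since $p=\Omega(\sqrt M)$, this exceeds $2^{M^{1/7}}$ for large $p$. ∎

Corollary 2 uses no complexity assumption. Because the constants are arbitrary, better service curves for the individual roads cannot overcome it.

**Bounds from densities**

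**Corollary 3.** Fix $0<\epsilon<1$. Consider tree-like networks with given road densities and with fixed-time two-phase signals of cycle at most $M^\epsilon$. Let $A$ be the only entry, with at most one car entering.

1. It is NP-hard to compute a valid bound that is at most $M^{1-\epsilon}\tau^*$.
2. The number $3(M+1)(M^\epsilon+\theta)$, which ignores the densities, is a valid bound and is $O(M^{1+\epsilon})\,\tau^*$.

**Proof.**

1. Write an instance of 3-SAT as a normal formula $\Phi$ with no primed variable. Then $N(\Phi,\mathbf 1)$ is $\infty$ if $\Phi$ is satisfiable, and 0 otherwise. Take the data (b) with $\Lambda=(25DC)^q$, for a fixed integer $q>1/\epsilon$. The network has polynomial size, and $C\le\Lambda^\epsilon\le M^\epsilon$.

   If $\Phi$ is satisfiable, every valid bound is at least $\Lambda C$ by Theorem 1. If it is not, then
   $$M^{1-\epsilon}\tau^*\le5C\,(5DC\Lambda)^{1-\epsilon}\le C\cdot25DC\cdot\Lambda^{1-\epsilon}<\Lambda C .$$
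   Comparing the bound with $\Lambda C$ thus decides satisfiability.

2. Validity is property (P3) of Appendix A. The ratio follows from $\tau^*\ge1$. ∎

## Conclusion

The worst-case travel time on a signalized merge tree can measure the longest run of an arbitrary Boolean transition system. The programme of (Farhi et al., 2013) therefore meets a barrier before any cyclic dependency appears. A short monotone calculus must sometimes return no guarantee although one of order $M^2$ exists. Unless P = NP, no efficient method based on densities has a worst-case ratio much better than a bound that ignores them.

These are worst-case statements. The networks are artificial, with long cycles and some greens of a single step. The results leave room for accurate bounds on particular networks. They do not cover cycles of bounded length, trees without signals, or affine arrival curves with divisible traffic.

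## Appendix A (Formation and discharge of queues)

The three properties follow from one recurrence. Let numbers $z_d(h)\ge0$, for $0\le d\le B$ and $h=0,1,\dots$, satisfy

$$z_B(h)\ge W,\qquad z_d(h+1)\ge\min\{z_{d+1}(h),\,z_{d-1}(h)+1\}\quad(0<d<B).\tag{6}$$

Then

$$z_d(h)\ge\min\{W,\ d,\ (h+d-B)/2\}.\tag{7}$$

This is clear for $h=0$, for $d=0$ and for $d=B$. Substituting (7) in the right side of (6) gives the induction step. If moreover $z_0(h+1)\ge z_1(h)$, the same induction gives

$$z_d(h)\ge\min\{W,\ (h+d-B)/2\}.\tag{8}$$

**Proof of (P1) and (P2).** Number the $B\le D$ sections of the chain from its end, and let $t_*$ be the starting time. Let $Z_d(t)$ count the cars of the chain that, at time $t$, are in sections $1,\dots,d$ or have left it. Each $Z_d$ is non-decreasing, and $Z_B=W$. No car joins the chain, so for $t\ge t_*+\theta$ equation (1) reads

$$Z_d(t)=\min\{Z_{d+1}(t-a),\,Z_{d-1}(t-b)+1\}\qquad(0<d<B).$$

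Hence $z_d(h)=Z_d(t_*+h\theta)$ satisfies (6).

If the end is red, then $Z_d\le\min\{W,d\}$, and (7) gives equality from $h=2B$ on. This is (P1). If the end is the exit and is green, then $Z_0(t)=Z_1(t-a)$, and (8) gives $z_0(3B)\ge\min\{W,B\}=W$. This is (P2). ∎

**(P3).** Suppose that $A$ is the only entry, that at most one car enters, and that every element is green at least once in any $C$ consecutive steps. Then $\tau^*\le3(M+1)(C+\theta)$.

**Proof.** Give the last section level 1, and give each other element the level of its successor plus one. The largest level is $B\le M+1$. Let $Z_d(t)$ count the cars that have left the network or are at a level at most $d$. Each $Z_d$ is non-decreasing.

Put $\Delta=C+\theta$. Each element $s$ of level $d+1$ is green at some time in $[t+\theta,t+\Delta]$. If the first term of (1) is the minimum at that time, then $s$ has sent on everything it held at time $t$. If this happens for every $s$ of level $d+1$, then $Z_d(t+\Delta)\ge Z_{d+1}(t)$. It always happens for $d=0$.

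Otherwise the second term is the minimum for some $s$. Then $s^+$ has received at least $1-n_{s^+}(t)$ since time $t$, so

$$Z_d(t+\Delta)\ge Z_d(t)+1-n_{s^+}(t)\ge Z_{d-1}(t)+1 .$$

Fix $t$, and let $W\le M+1$ be the number of initial cars plus $U_A(t)$. Then (8) applies to $z_d(h)=Z_d(t+h\Delta)$ and gives $z_0(3M+3)\ge W$. At least $U_A(t)$ of these departed cars came from $A$. ∎

## Appendix B (Proof of Lemma 2)

If the source is a street, extend it upstream by empty sections, which changes no flow. Let

$$Z_i(t)=Q_{s_i}(t)+\sum_{i<l\le0}n_{s_l}$$

count the cars of the feeder that are beyond $s_i$ at time $t$. For $i<k$ and a green time $t\geq1$, equation (1) reads

$$Z_i(t)=\min\{Z_{i-1}(t-a),\,Z_{i+1}(t-b)+1\},\tag{9}$$

with $V(t)$ as first term if $s_i$ is the entry. For every section and every time, $Z_i(t)\le Z_{i-1}(t-a)$. Iterating back to the entry, or to a non-positive time, gives

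$$Z_i(t+ia)\le V(t)\qquad(0\le i\le k).\tag{10}$$

*Cars are not delivered late.* We show that for every $j\in S$,

$$Z_i(t_j+ia)\ge V(t_j)\quad(i<k),\qquad Z_k(t_j+2T)\ge V(t_j).\tag{11}$$

We use induction on $j$, and for fixed $j$ induction on $i$. If $t_j\le0$, then $V(t_j)=0$ and there is nothing to prove. Let $t_j>0$. If $t_j+ia\le0$, all the cars counted in $V(t_j)$ start beyond $s_i$, and (11) holds for this $i$.

Otherwise, (9) applies at the time $t_j+ia$, at which $s_i$ is green. Its first term is at least $V(t_j)$, by induction on $i$ or because $s_i$ is the entry. Since $t_j-t_{j^-}\ge4T$, the time $t_j+ia-b$ is at least $t_{j^-}+(i+1)a$. For $i=k-1$ it is also at least $t_{j^-}+2T$. By (11) for $j^-$, the second term is therefore at least $V(t_{j^-})+1\ge V(t_j)$.

It remains to treat $s_k$. Its green in round $j$ has offset $T$ or $2T$, which is at least $ka$. At that time the first term of (1) is at least $V(t_j)$. It has already sent at least $V(t_{j^-})\ge V(t_j)-1$, and Lemma 1 gives it room 1. This proves (11).

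*Cars are not delivered early.* Let $j^+$ follow $j$ in $S$, and let $i$ be the class of the gap $(t_j,t_{j^+}]$. The end of $s_i$ is red strictly between $t_j+ia$ and $t_{j^+}+ia$. With (10), this gives $Z_i(t+ia)\le V(t_j)$ for all $t<t_{j^+}$. Hence $Z_k(t+ka)\le V(t_j)$ for these $t$, and in particular $Z_k(t_{j^+})\le V(t_j)$.

So $Z_k$ equals $V(t_j)$ from the delivery in round $j$ to the end of round $j^+-1$, which is the first assertion. By (11), an entry $s_0$ is empty at the end of every gap, which gives the second. ∎

## Appendix C (Details on the formulas)

**Normal form.** Let $\Psi(y,y')$ have at most three literals per clause. If a variable has $h\ge2$ occurrences, replace it by $h$ copies, one for each occurrence, keeping the primes. Add the unprimed clauses

$$\neg y^{(1)}\vee y^{(2)},\quad\neg y^{(2)}\vee y^{(3)},\quad\dots,\quad\neg y^{(h)}\vee y^{(1)} ,$$

and give every copy the bound $x_i$ of the original variable. The resulting formula $\Phi$ is normal and has linear size.

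A run of $\Psi$ gives a run of $\Phi$ of the same length. In a run of $\Phi$, the copies agree in every vector except possibly the last. Thus $N$ increases by 0 or 1, and its finiteness is preserved. If there is no primed variable, $N$ is unchanged: it is $\infty$ if some assignment below $x$ satisfies the formula, and 0 otherwise.

**The clique formula.** Let $K\le p$ be the clique size in Fact 2. Use a variable $y_{ij}$ for each pair of vertices, a variable $z_i$ for each vertex, and counters $\omega_{i,l}$ for $0\le i\le p$ and $1\le l\le K$. The clauses are

$$\neg z_i\vee\neg z_j\vee y_{ij},\qquad\omega_{p,K},\qquad\neg\omega_{0,l},$$

$$\neg\omega_{i,l}\vee\omega_{i-1,l}\vee z_i\quad(i\ge1),\qquad\neg\omega_{i,l}\vee\omega_{i-1,l-1}\quad(i\ge1,\ l\ge2).$$

Let $x(G)$ bound $y_{ij}$ by the indicator of the edge $ij$, and every other variable by 1.

By induction on $i$, in a satisfying assignment $\omega_{i,l}=1$ implies $z_1+\dots+z_i\ge l$. So a satisfying assignment below $x(G)$ selects at least $K$ pairwise adjacent vertices. Conversely, given a clique of size $K$, take its indicator for $z$, set $y_{ij}=z_iz_j$, and set $\omega_{i,l}=1$ exactly when $z_1+\dots+z_i\ge l$. All the clauses hold. The formula has size $O(p^2)$, and $\Phi_p$ is its normal form.
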